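# Optimal Correlated Sampling of Negatively Correlated Sets via Insertion and Deletion of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The minHash algorithm of Broder lets two parties sample an element each from their own sets, without communication, so that the samples coincide with probability equal to the Jaccard similarity. Bavarian, Ghazi, Haramaty, Kamath, Rivest and Sudan proved that this is optimal for independent and for positively correlated random sets, and left the negatively correlated case open. We solve that case exactly for sparse sets. Suppose both sets have density $p$ and their intersection has density $\alpha p$. For every $p$ below an absolute constant and every $\alpha$, we determine the optimal agreement probability. In particular, minHash is optimal if and only if $\alpha\ge p/(3-2p)$, that is, down to about one third of the overlap of independent sets. For every larger density, we show that minHash remains optimal in a range of negative correlations. The same values hold asymptotically for sets of exactly prescribed sizes. The proofs compare an optimal strategy with strategies obtained from it by inserting and deleting features.

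## 1 Introduction

The minHash algorithm of Broder [2] and Broder *et al.* [3] draws a random permutation $\pi$ of the features $[d]$ and represents a set $X\subseteq[d]$ by its first element under $\pi$. This element is uniformly distributed in $X$, and

$$\Pr[\mathrm{minHash}_\pi(X)=\mathrm{minHash}_\pi(Y)]=\frac{|X\cap Y|}{|X\cup Y|}.$$

Thus minHash solves a *correlated sampling* problem. Alice holds $X$, Bob holds $Y$, and they try to sample the same element using only shared randomness. This primitive is used in document similarity [2], the rounding of linear programs [7], parallel repetition [6] and cryptography [11].

Bavarian *et al.* [1] studied whether the Jaccard similarity is the best possible agreement probability. Suppose $|X|\approx|Y|\approx pd$ and $|X\cap Y|\approx\alpha pd$. They proved that minHash is optimal for independent sets, where $\alpha=p$. By a reduction, they obtained the same for positively correlated sets, where $\alpha>p$. They posed the case $\alpha<p$ as an open question. They also noted that their argument needs the set sizes to fluctuate.

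**Problem statement: correlated sampling of negatively correlated sets.** Determine the best agreement probability when $\alpha<p$, and decide for which $\alpha$ it is attained by minHash.

### 1.1 Our contribution

Let $V(p,\alpha)$ be the optimal agreement probability as $d\to\infty$ (Definition 1), and put $w=1-2p+\alpha p$. The agreement probability of minHash is $\alpha/(2-\alpha)$.

* **Contribution 1:** There is an absolute constant $p_0>0$ such that, for all $p\le p_0$ and all $0<\alpha\le1$,
$$V(p,\alpha)=\frac{\alpha}{2-\alpha}\left(1+\frac{p\cdot\max\{0,\ p-(3-2p)\alpha\}}{1+w+w^2}\right).\tag{1}$$
So minHash is optimal exactly when $\alpha\ge p/(3-2p)$, and it is always within a factor $1+p^2/3+O(p^3)$ of optimal. The main work is the upper bound (Theorem 3). It applies to all strategies and is attained in every dimension divisible by three.

* **Contribution 2:** For every density $p$, minHash is optimal whenever $p-\alpha\le\alpha^2p/4$ (Theorem 2). This includes all cases with Jaccard similarity at least $1/2$.

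* **Contribution 3:** Prescribing $|X|=|Y|$ and $|X\cap Y|$ exactly does not change the limiting optimum (Theorem 4).

We do not compute $p_0$, and we do not determine $V$ for all dense sets. Some restriction on $p$ is necessary in (1), as Remark 1 shows.

### 1.2 Our techniques and their advantages

Pratap and Kulkarni [10] adapt minHash to a changing feature set. They *lift* a permutation when features are inserted and *drop* entries when features are deleted, keeping the order of the other features. They also observe that a change at a random position rarely touches the sampled element. We apply this observation to arbitrary strategies in Section 5.

Our constructions insert features in front of a strategy, which resembles lifting. Deleting features gives an induction on the dimension, provided that there is a set of features which both players always prefer to the rest. The difficulty is to find such a set in an unknown optimal strategy. We first delete Bob's most popular feature and reinsert it at the front, which shows that he nearly always chose it already. Sparsity then reduces the behaviour on the leading features to an extremal problem about two tournaments. Its solution describes the strategy approximately, and a contraction argument makes the description exact. All estimates are uniform in $d$. Finally, insertions and deletions at random positions carry the result to sets of exact size.

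Passing from approximate to exact structure is the usual stability method of extremal combinatorics. The Fourier estimates that we use are standard [9].

### 1.3 Relation to other results on correlated sampling

For independent sets, the proof in [1] rests on the fact that a best response ranks the features in a fixed order. Under negative correlation this fails, because each player's ranking depends on the input. To our knowledge, the only published upper bound for $\alpha<p$ is the trivial one, $V\le\alpha$.

Rivest [11] gave a strategy based on matchings that beats minHash when $|X|=|Y|$, $|X\cap Y|=1$ and $X\cup Y=[d]$. Our three-feature rule extends its smallest instance. He conjectured that minHash is optimal for all prescribed sizes with $|X\cap Y|\ge2$; see [1]. For sparse sets of equal size, our results show that the asymptotic form of this statement holds precisely when $\alpha\ge p/(3-2p)$.

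Moulton and Jiang [8] prove Pareto optimality of a weighted minHash over all pairs of inputs simultaneously. That does not bound strategies designed for a given overlap.

**Organization of the paper:** Section 2 fixes the model. Section 3 gives the strategies, and Section 4 proves that they are optimal. Section 5 treats exact sizes, and Section 6 lists open questions.

## 2 Background

**Definition 1 (Constrained agreement [1]).** Let $0<p<1$, $0<\alpha\le1$, $\gamma=\alpha p$ and $w=1-2p+\gamma\ge0$. Independently, each feature of $[d]$ lies in both $X$ and $Y$, only in $X$, only in $Y$, or in neither, with probabilities $\gamma,\ p-\gamma,\ p-\gamma,\ w$. A *strategy* is a pair of maps with $f(X)\in X$ and $g(Y)\in Y$ for nonempty inputs. Its value is $\mathrm{val}(f,g)=\Pr[f(X)=g(Y)]$, where an empty input counts as disagreement. Let $V_d$ be the maximum value, with $V_0=0$.

Randomness does not increase $V_d$. The sequence $V_d$ is nondecreasing, and we write $V(p,\alpha)$ for its limit.

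For a function $u$ of any set of coordinates, let $(Ku)(x)=\mathbb E[u(Y)\mid X=x]$. The law of $(X,Y)$ is symmetric, so the same operator serves both players. Put $\theta=(p-\alpha)/(1-p)$ and $\chi_i=(\mathbf 1[i\in X]-p)/\sqrt{p(1-p)}$. The products $\prod_{i\in I}\chi_i$ form an orthonormal eigenbasis of $K$, with eigenvalues $(-\theta)^{|I|}$. Hence $K$ preserves means, and

$$\mathrm{Var}(Ku)\le\theta^2\,\mathrm{Var}(u),\qquad |\mathrm{Cov}(u(X),v(Y))|\le|\theta|\sqrt{\mathrm{Var}(u)\mathrm{Var}(v)}.\tag{2}$$

If $L$ is an indicator function of mean $\varepsilon$ and $p\le1/2$, then also

$$\mathrm{Var}(KL)\le\varepsilon\left(2\theta^2\sqrt{\varepsilon/p}+\theta^4\right).\tag{3}$$

To see this, let $u$ be the degree-one part of $L$, and let $W=\mathbb Eu^2$. Since $\mathbb E\chi_i^4\le2/p$, we have $\mathbb Eu^4\le(3+2/p)W^2\le4W^2/p$. Hölder's inequality gives $W=\mathbb E[Lu]\le\varepsilon^{3/4}(4/p)^{1/4}W^{1/2}$, so $W\le2\varepsilon\sqrt{\varepsilon/p}$. Higher degrees contribute at most $\theta^4\varepsilon$ to the variance.

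## 3 Strategies by feature insertion

**Table 1: Notations**

| Meaning | Symbol |
|---|---|
| $\Pr[i\in Y\mid i\notin X]$ | $q=p(1-\alpha)/(1-p)$ |
| Limiting value of minHash | $J=\gamma/(1-w)=\alpha/(2-\alpha)$ |
| Value of the three-feature rule | $\tau=3\gamma(1-p)^2+2p^3\alpha(1-\alpha)+\gamma^3$ |
| Limiting value of its repetition | $T=\tau/(1-w^3)$ |
| The better of the two | $U=\max\{J,T\}$ |

Both algorithms insert a set $R$ of new features in front of a strategy $(f,g)$. A player whose input misses $R$ uses the old strategy.

> **Algorithm 1: liftOne$(f,g)$.** Insert one feature. A player who holds it outputs it.

> **Algorithm 2: liftTriple$(f,g)$.** Insert three features $R=\{1,2,3\}$, indexed modulo 3.
> 1. If $1\le|X\cap R|\le2$, Alice outputs the unique $i\in X\cap R$ with $i+1\notin X$.
> 2. If $1\le|Y\cap R|\le2$, Bob outputs the unique $i\in Y\cap R$ with $i-1\notin Y$.
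> 3. A player who holds all of $R$ outputs $1$.

Repeating Algorithm 1 gives minHash with a fixed order.

**Example 1.** If $X\cap R=\{1,3\}$ and $Y\cap R=\{1,2\}$, both players output $1$ in Algorithm 2. Of the six ways to give the players different pairs in $R$, Algorithm 2 succeeds on three and minHash on two. If the players hold the same pair, Algorithm 2 fails and minHash succeeds. Negative correlation makes the latter situation rarer.

**Theorem 1.** *Algorithms 1 and 2 have values $\gamma+w\,\mathrm{val}(f,g)$ and $\tau+w^3\,\mathrm{val}(f,g)$, respectively. Hence $V_d\ge(1-w^d)J$ for all $d$, and $V_d\ge(1-w^d)T$ when $3\mid d$. Moreover,*

$$T-J=\frac{\gamma p\,\big(p-(3-2p)\alpha\big)}{1-w^3}.\tag{4}$$

*Proof.* The value of Algorithm 1 is immediate. In Algorithm 2, agreement outside $R$ requires both inputs to miss $R$. Agreement inside $R$ has probability $3\gamma(1-p)^2$ with neither player holding all of $R$. It has probability $2p^3\alpha(1-\alpha)$ with exactly one doing so, and $\gamma^3$ with both. Iterating gives the bounds on $V_d$. Expanding gives $\tau-\gamma(1+w+w^2)=\gamma\big(p^2-(3-2p)\gamma\big)$, which is (4). ∎

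## 4 Optimality by feature deletion

### 4.1 Mild negative correlation at any density

**Theorem 2.** *If $p-\alpha\le\alpha^2p/4$, then $V_d=(1-w^d)J$ for all $d$. The hypothesis holds whenever $J\ge1/2$.*

*Proof.* Divide the four probabilities in Definition 1 by $\gamma$ to obtain $(1,x,x,z)$. Then $J=1/(1+2x)$ and $x^2-z=(p-\alpha)/(\alpha^2p)$. The hypothesis says that $x^2-z\le1/4$, which is automatic if $J\ge1/2$. With $h=\min\{x,1/2\}$, write $(1,x,x,z)$ as

$$\tfrac12(1,x+h,x-h,x^2-h^2)+\tfrac12(1,x-h,x+h,x^2-h^2)+(0,0,0,z-x^2+h^2).$$

All entries are nonnegative. Generate each feature by first choosing one of the three components, and reveal the choice to both players. This can only help them. Delete the features of the third kind.

The first two components are proportional to product laws, so $X$ and $Y$ are now independent. The probabilities $p_i=\Pr[i\in X]$ satisfy $1/p_i=1+x\pm h$. Thus $|1/p_i-1/p_j|\le1$, and so $p_j(1-p_i)\le p_i$ for all $i,j$.

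We finish with the best-response argument of [1]. Order the features by decreasing $\Pr[g(Y)=i]$. Alice's best response is to output her first feature. She then outputs $i$ with probability $p_i\prod_{j<i}(1-p_j)$, which is nonincreasing in $i$. So Bob's best response uses the same order. Any feature of $X\cup Y$ is common with conditional probability $J$, so the resulting value is $J\Pr[X\cup Y\ne\emptyset]$. Averaging over the revealed choices gives $(1-w^d)J$. ∎

### 4.2 Arbitrary correlation for sparse sets

**Theorem 3.** *There is $p_0>0$ such that $V_d\le(1-w^d)U$ for all $p\le p_0$, all $0<\alpha\le1$ and all $d$. Equality holds when $3\mid d$. Consequently, (1) holds.*

**Remark 1.** The theorem does not extend to $p=1/2$. A symmetric chain decomposition [4] of the subsets of $[5]$ has 10 chains, and hence 22 steps $C\subset C\cup\{i\}$. For each step, let Alice output $i$ on $C\cup\{i\}$, and let Bob output $i$ on $[5]\setminus C$. As $\alpha\to0$, this gives $V_5\ge(22/16-o(1))\gamma$, whereas $U=(20/16+o(1))\gamma$.

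We prove Theorem 3 using Propositions 1–9. The first two are general facts about deleting features and about tournaments. The others describe a hypothetical counterexample.

Say that $f$ *respects* $S$ if $f(X)\in S$ whenever $X\cap S\neq\emptyset$.

**Proposition 1.** *Suppose $f$ respects a set $S$ of size $k$. For every $g$, there is a $g'$ respecting $S$ with*

$$\mathrm{val}(f,g)\le\mathrm{val}(f,g')=\Pr[f(X)=g'(Y)\in S]+w^k\,\mathrm{val}(f^-,g^-).$$

*Here $f^-,g^-$ are the restrictions of $f,g$ to subsets of $[d]\setminus S$. The first term on the right is at most $V_k$.*

*Proof.* If $Y$ meets $S$ and $g(Y)=j\notin S$, let $g'(Y)$ be any $i\in Y\cap S$. Otherwise keep the output. Nothing is lost, since

$$\Pr[f=j\mid Y]\le\alpha\Pr[X\cap S=\emptyset\mid Y]\le\Pr[X\cap S=\{i\}\mid Y]\le\Pr[f=i\mid Y].$$

Agreement outside $S$ now requires both inputs to miss $S$, which gives the equality. For the last assertion, condition on both inputs outside $S$. What remains is a strategy on $S$. ∎

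A *fractional tournament* on $k$ vertices is an array $A_{ij}\ge0$, for $i\ne j$, with $A_{ij}+A_{ji}=1$. We read $A_{ij}=1$ as "$i$ loses to $j$". The tournament is *pure* if all entries are 0 or 1. Put $A_i=\sum_jA_{ij}$. The *levels* of $A$ are the classes of vertices with equal $A_i$, listed in increasing order. We call $A$ an *ordered sum* over an ordered partition if every vertex loses to all vertices in earlier parts.

For $c\in[0,1]$, put $\mu=\max\{1/3-c,0\}$ and

$$\Gamma(A,B)=\sum_iA_iB_i-(1-c)\sum_{i\ne j}A_{ij}B_{ij}-\sum_{r=0}^{k-1}\big(r^2-(1-c)r\big).$$

The last term makes $\Gamma$ vanish when $A=B$ is a linear order.

**Proposition 2.** *We have $\Gamma(A,B)\le\mu k$. If equality holds, then $A$ is pure and is an ordered sum of single vertices and cyclic triangles. Single vertices occur only if $c\ge1/3$, and triangles only if $c\le1/3$.*

*Proof.* First let $A,B$ be pure. We use three observations.

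(i) If $B$ has only one level, then $k$ is odd and $\sum_iA_iB_i=k(k-1)^2/4$. Therefore
$$\Gamma\le k(k-1)(5-k-6c)/12\le\mu k.$$
The second inequality is tight only for $k=1$ with $c\ge1/3$, or for $k=3$ with $c\le1/3$.

(ii) If $A$ and $B$ are ordered sums over the same partition, then $\Gamma$ is the sum of its values on the parts. Indeed, the row sums within a part of size $m$ always total $\binom m2$, so the cross terms are the same as for a linear order.

(iii) For fixed $B$, the slope of $\Gamma$ in the variable $A_{ij}=1-A_{ji}$ is
$$B_i-B_j-(1-c)(B_{ij}-B_{ji}).$$
If $B_i>B_j$, the slope is nonnegative, and it can vanish only when $c=0$ and $B_i=B_j+1$. The same holds with $A$ and $B$ exchanged.

We prove the inequality by induction on $k$. By (i), we may assume that $B$ has several levels. By (iii), some pure best response $A'$ to $B$ is an ordered sum over these levels. Later parts have larger row sums in $A'$, so some pure best response $B'$ to $A'$ is an ordered sum over the same partition. By (ii) and induction,
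$$\Gamma(A,B)\le\Gamma(A',B)\le\Gamma(A',B')\le\mu k.$$
A part with one vertex contributes zero. Hence, by symmetry:

$(*)$ If $c<1/3$ and equality holds, neither tournament has a level with only one vertex.

Now suppose that equality holds, and take $A'$ as above, with $A'=A$ if there is only one level. Then $B$ is a best response to $A'$. Suppose that $i$ is in a later level of $B$ than $j$, but $B_{ij}=0$. By (iii), $c=0$ and $A'_i=A'_j+1$. If $m$ vertices precede the level of $i$, then $A'_j\le m-1$ and $A'_i\ge m$. So $A'_i=m$, and in $A'$ the vertex $i$ beats every other vertex outside the first $m$. It is therefore the only vertex with row sum $m$, contrary to $(*)$.

Thus $B$ is an ordered sum over its levels, and each part has constant row sums. By (i) and (ii), the parts have the stated form. All slopes in (iii) are then nonzero. So the best response $A$ is unique, namely $B$ with each triangle reversed.

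Finally, write fractional $A$ and $B$ as mixtures of pure tournaments. Since $\Gamma$ is affine in each argument, the inequality follows. Under equality, every pure component of $A$ attains equality with one fixed pure component of $B$. By uniqueness, $A$ has only one component. ∎

**A sequence of counterexamples.** Suppose that no $p_0$ gives the inequality of Theorem 3. Then there is a sequence of parameters with $p\to0$ and

$$V_d>(1-w^d)U,\qquad V_m\le(1-w^m)U\quad\text{for all }m<d.\tag{5}$$

Theorem 2 gives $\alpha<p$. Passing to a subsequence, assume $p\le1/10$ and $\alpha/p\to c\in[0,1]$. Then $0<\theta\le2p$ and $p\le q\le2p$. All asymptotic notation in the rest of this section refers to this sequence. By (4), for each fixed $k$,

$$(1-w^k)(U-J)=\gamma p^2(\mu k+o(1)).\tag{6}$$

Fix an optimal strategy $(f,g)$ for each member of the sequence. For $y\subseteq[d]\setminus\{i\}$, let $\psi_i(y)=\mathbf 1[g(y\cup\{i\})=i]$. Define

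$$s_i=K\psi_i,\qquad a_i=\Pr[f(X)\ne i\mid i\in X],\qquad b_i=\Pr[g(Y)\ne i\mid i\in Y].$$

The *score* $s_i(X)\in[0,1]$ does not depend on coordinate $i$, and it has mean $1-b_i$. For $i\in X$ we have $\Pr[g(Y)=i\mid X]=\alpha s_i(X)$. By optimality, **Alice always outputs an element of $X$ with maximum score.** Propositions 3 and 4 also hold with the players exchanged.

**Proposition 3.**

*(a) We have $\sum_i(1-b_i)\le1/p$. Any $k$ features satisfy $\sum b_i\ge\binom k2p-\binom k3p^2$. For $0\le t\le1/4$, at most $1+3t/p$ features have $b_i\le t$.*

*(b) For $i\neq j$,*
$$b_j-(p-\alpha)\le\mathbb E[1-s_j\mid i,j\in X]\le(1+\theta)b_j.$$
*With or without this conditioning, $\mathrm{Var}(s_j)\le2p^2b_j(1-b_j)$.*

*Proof.* (a) Bob outputs $i$ with probability $p(1-b_i)$. He outputs one of $k$ given features with probability at most $1-(1-p)^k$. This gives the first two assertions. If $kp\le1$, the average of the $k$ values $b_i$ is therefore at least $(k-1)p/3$. Taking $k=\lfloor3t/p\rfloor+2$ gives the third.

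(b) Conditioning on $i\in X$ changes $\Pr[i\in Y]$ from $p$ to $\alpha$. This moves the mean of a $[0,1]$-valued function by at most $p-\alpha$. It multiplies the mean of a nonnegative function by at most $(1-\alpha)/(1-p)=1+\theta$. Apply these facts to $\psi_j$ and $1-\psi_j$.

After conditioning, $s_j=Ku$ for a $[0,1]$-valued function $u$ of the other $d-2$ coordinates. By (2), its variance is at most
$$\theta^2\,\mathbb Eu\,(1-\mathbb Eu)\le\theta^2(1+\theta)^2b_j(1-b_j).$$
Finally, $\theta(1+\theta)\le p/(1-p)^2\le\sqrt2\,p$. The unconditioned bound follows directly from (2). ∎

**Proposition 4.** *If $t\ge4b_i+4p$, then $\Pr[b_{f(X)}>t\mid i\in X]\le40p^2/t$. Moreover, $a_i\le30(b_i+p)$.*

*Proof.* Suppose $i\in X$ and $f(X)=j$ with $b_j>t$. Since $s_j\ge s_i$, either $s_i\le1-t/2$ or $s_j\ge1-b_j/2$. By Chebyshev's inequality, the first event has probability at most $2p^2b_i/(t/4)^2\le8p^2/t$.

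The conditional mean of $s_j$ is at most $1-3b_j/4$. So the second event occurs for some such $j\in X$ with probability at most

$$\sum_{j:\,b_j>t}p\cdot\frac{2p^2b_j(1-b_j)}{(b_j/4)^2}\le\frac{32p^2}t.$$

Now take $t=4b_i+4p$. If $t\le1/4$, Alice holds another feature with $b_j\le t$ with probability at most $3t$. Hence $a_i\le3t+10p$. If $t>1/4$, then $a_i\le4t$. Both bounds are at most $30(b_i+p)$. ∎

Number the features so that $b_1\le b_2\le\cdots$.

**Proposition 5.** $b_1=O(p)$.

*Proof.* Write $a=a_1$, $b=b_1$ and $a_*=\min_ja_j$. Proposition 4, for both players, gives

$$a\le30(b+p),\qquad a_*\ge b/30-p.\tag{7}$$

Delete feature 1 and reinsert it by Algorithm 1. This cannot increase the value, so

$$\gamma-\Pr[f=g=1]\le\Pr[1\in X,\ f=g\ne1]+\Pr[1\in Y,\ f=g\ne1].\tag{8}$$

By (2), the left side is at least $\gamma\big(a+b-ab-p(a+b)\big)$.

For $j\neq1$, let $r_j=\Pr[f=j\mid1,j\in X]$, so that $\sum_{j\ne1}pr_j=a$. Put $\kappa=1/3600$. Proposition 3(b), Cauchy–Schwarz and the AM–GM inequality give

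$$\begin{aligned}\mathbb E\big[\mathbf 1[f=j]\,s_j\mid1,j\in X\big]&\le r_j(1-b_j+p)+p\sqrt{2r_jb_j(1-b_j)}\\&\le r_j\big(1+p-(1-\kappa)b_j\big)+\frac{p^2(1-b_j)}{2\kappa}.\end{aligned}$$

Multiply by $\gamma p$ and sum over $j$. The first term on the right of (8) is at most
$$\gamma\big[a(1+p-(1-\kappa)b)+p^2/(2\kappa)\big].$$
In the same way, the second is at most
$$\gamma\big[b(1+p-(1-\kappa)a_*)+p^2/(2\kappa)\big].$$
Substituting in (8) yields
$$(1-\kappa)\,ba_*\le\kappa ab+2p(a+b)+p^2/\kappa.$$
By (7), this implies $b^2/60\le b^2/120+O(pb+p^2)$. Hence $b=O(p)$. ∎

**Proposition 6.** *Fix $\delta>0$ and an index $i$ with $b_i=O(p)$. Let $E$ be the event $b_{f(X)}\ge b_i+(1-c+\delta)p$. Then $\Pr[E\mid i\in X]=O(p^{3/2})$. Changing Alice's output to $i$ on any part of $E\cap\{i\in X\}$ lowers the value by $o(\gamma p^2)$.*

*Proof.* By Proposition 4, outputs $j$ with $b_j>\sqrt p$ contribute $O(p^{3/2})$. By Proposition 3(a), only $O(p^{-1/2})$ other outputs $j$ can occur in $E$. For each of them, given $i,j\in X$, the mean of $s_i-s_j$ is at least

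$$\Delta=b_j-(p-\alpha)-(1+\theta)b_i\ge\delta p/2.$$

The variance is at most $4p^2(b_i+b_j)$. This is $O(p^2\Delta)$, since $b_i+b_j=\Delta+O(p)$. Hence $s_j\ge s_i$ has conditional probability $O(p)$. Multiplying by $\Pr[j\in X]=p$ and summing proves the first assertion.

The loss in value is at most

$$\gamma\,\mathbb E[(1-s_i)\mathbf 1_E\mid i\in X]\le\gamma\Big(b_i\,O(p^{3/2})+\sqrt{\mathrm{Var}(s_i)\,O(p^{3/2})}\Big)=O(\gamma p^{9/4}),$$

because $\mathrm{Var}(s_i)=O(p^3)$. ∎

Put $b_i=\infty$ for $i>d$. Pass to a diagonal subsequence along which $b_i/p\to\beta_i\in[0,\infty]$ for every fixed $i$. By Proposition 5, $\beta_1$ is finite.

**Proposition 7.** *There is a $k$ with $\beta_k<\infty$ and $\beta_{k+1}>\beta_k+1-c$.*

*Proof.* Otherwise all $\beta_i$ are finite and all gaps $\beta_{i+1}-\beta_i$ are at most $1-c$. The sequence $\beta_i-(i-1)$ is then nonincreasing. By Proposition 3(a), its partial sums are nonnegative, so it converges. The gaps therefore tend to 1. This forces $c=0$ and $\mu=1/3$.

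Fix $k\ge3$ such that $\beta_{i+1}-\beta_i\ge0.9$ for all $i\ge k-2$. Whenever Alice's output fails to respect $[k-1]$ or $[k]$, change it to $\min X$. The new map $f'$ respects both sets.

Consider a change from $j$ to $i\le k$. Unless $(i,j)$ is $(k-1,k)$ or $(k,k+1)$, we have $b_j\ge b_i+1.5p$. By Proposition 6, all such changes together cost $o(\gamma p^2)$.

For each of the two exceptional pairs, condition on $i,j\in X$. By Proposition 3(b), $s_j-s_i$ has mean at most $(0.1+o(1))p$ and standard deviation $O(p^{3/2})$. The cost for this pair is at most
$$\alpha p^2\,\mathbb E\big[\max\{s_j-s_i,0\}\mid i,j\in X\big]\le(0.1+o(1))\gamma p^2.$$
Thus $\mathrm{val}(f',g)\ge V_d-(0.2+o(1))\gamma p^2$.

Apply Proposition 1 first to $[k-1]$ and then to the single feature $k$. With (5), (6) and $\gamma=(1-w)J$, we obtain

$$\begin{aligned}\mathrm{val}(f',g)&\le V_{k-1}+w^{k-1}\gamma+w^kV_{d-k}\\&\le(1-w^d)U-w^{k-1}(1-w)(U-J)\\&\le V_d-(1/3-o(1))\gamma p^2.\end{aligned}$$

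The two bounds contradict each other. ∎

Let $R$ consist of one feature or of three cyclically ordered features. Say that a player *deviates* if the input contains one or two elements of $R$, and the output differs from that of Algorithm 1 or Algorithm 2, respectively, on $R$. Let $\lambda_f$ and $\lambda_g$ be the probabilities that Alice and Bob deviate.

**Proposition 8.** *Along a subsequence, there is such a set $R$ with $\lambda_f=o(p^2)$. Either $|R|=1$ and $c\ge1/3$, or $|R|=3$ and $c\le1/3$.*

*Proof.* Let $S=[k]$, with $k$ from Proposition 7. Make Alice respect $S$ by changing her output to $\min X$ where necessary. By Proposition 6, the new map $f'$ differs from $f$ with probability $O(p^{5/2})$, and the value falls by $o(\gamma p^2)$. Proposition 1 supplies a map $g'$ respecting $S$ with

$$V_d\le\Pr[f'=g'\in S]+w^kV_{d-k}+o(\gamma p^2).\tag{9}$$

Define fractional tournaments on $S$ by

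$$A_{ij}=\Pr[f'=j\mid X\cap S=\{i,j\}],\qquad B_{ij}=\Pr[g'=j\mid Y\cap S=\{i,j\}].$$

Pass to a subsequence on which they converge, and let $A,B$ denote the limits. Let $a'_i,b'_i$ be the analogues of $a_i,b_i$ for $(f',g')$. By inclusion–exclusion,

$$\Pr[f'=g'\in S]=\gamma\sum_{i\in S}\Big(1-a'_i-b'_i+\Pr[f'\ne i,\ g'\ne i\mid i\in X\cap Y]\Big).\tag{10}$$

For every strategy respecting $S$, both $\sum a'_i$ and $\sum b'_i$ equal $k-(1-(1-p)^k)/p$.

The last event in (10) requires each player to hold another element of $S$. Apart from an event of conditional probability $O(p^3)$, this means that $X\cap S=\{i,j\}$ and $Y\cap S=\{i,h\}$ for some $j,h$. Such a configuration has conditional probability $(1+o(1))p^2$ if $j\ne h$, and $(c+o(1))p^2$ if $j=h$. Given the configuration, the outputs depend only on the inputs outside $S$. By (2), they equal $j$ and $h$ with probability $A_{ij}B_{ih}+o(1)$.

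The same computation applies to minHash on $S$, whose value is $(1-w^k)J$. Subtracting gives

$$\Pr[f'=g'\in S]=(1-w^k)J+\gamma p^2\big(\Gamma(A,B)+o(1)\big).$$

Together with (5), (6) and (9), this forces $\Gamma(A,B)\ge\mu k$. So equality holds in Proposition 2. Let $R$ be the first part of $A$. If it is a triangle, label it so that $i-1$ loses to $i$.

When $|X\cap S|\le1$, the map $f'$ does not deviate. When $|X\cap S|=2$, it deviates with conditional probability $o(1)$. Finally, $\Pr[|X\cap S|\ge3]=O(p^3)$. Hence $\lambda_f=o(p^2)$. ∎

**Proposition 9.** *For the set $R$ of Proposition 8, eventually $\lambda_f=\lambda_g=0$.*

*Proof.* We show that

$$\lambda_g=o(p^2)\quad\Longrightarrow\quad\lambda_f\le o(1)\,\lambda_g.\tag{11}$$

Reversing the cyclic order on $R$ exchanges the players' rules, so (11) also holds with the players exchanged. Starting from Proposition 8 and applying the two implications in turn gives $\lambda_g\le o(1)\lambda_f\le o(1)\lambda_g$, which proves the proposition.

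For each feature $h$, define an indicator $L_h$ on subsets $y\subseteq[d]\setminus\{h\}$. If $h\in R$, it indicates that Bob deviates on $y\cup\{h\}$. If $h\notin R$, it indicates that he deviates on $y\cup\{h\}$ and outputs $h$. The means $\varepsilon_h$ satisfy

$$\varepsilon_h\le\lambda_g/p=o(p),\qquad\sum_hp\,\varepsilon_h\le4\lambda_g.\tag{12}$$

Suppose that Alice deviates on $X$, with output $j$ in place of the prescribed $i$. Then $s_j\ge s_i$. We claim that

$$KL_i(X)+KL_j(X)\ge p/4.\tag{13}$$

**Case 1: $|R|=1$.** Here $s_i=1-KL_i$ and $s_j\le1-\alpha+KL_j$. Since $c\ge1/3$, eventually $\alpha\ge p/4$, and (13) follows.

**Case 2: $|R|=3$.** Given $X$, Bob holds two specified features with probability at most $4p^2$. Accounting in this way for inputs that contain all of $R$, we get

$$\begin{aligned}\big|s_h-\Pr[h-1\notin Y\mid X]\big|&\le KL_h+4p^2&&(h\in R),\\ s_h-\Pr[Y\cap R=\emptyset\mid X]&\le KL_h+4p^2&&(h\notin R).\end{aligned}$$

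If $X\cap R=\{i\}$, the displayed probability is $1-q$ for $i$, and at most $(1-q)^2$ for every other element of $X$. If $X\cap R=\{i-1,i\}$, it is $1-\alpha$ for $i$, and at most $1-q$ for every other element. Since $c\le1/3$, the difference is eventually at least $p/2$ in both cases. Therefore $KL_i+KL_j\ge p/2-8p^2$, which gives (13).

So a deviation by Alice requires $KL_h(X)\ge p/8$ for some $h\in X$. By (3) and (12), $KL_h$ has mean $o(p)$ and variance at most $o(p^2)\,\varepsilon_h$, uniformly in $h$. It does not depend on coordinate $h$. Chebyshev's inequality and a union bound give

$$\lambda_f\le\sum_hp\cdot o(1)\,\varepsilon_h\le o(1)\,\lambda_g.\qquad∎$$

**Proof of Theorem 3:** Take a counterexample late enough in the sequence that neither player ever deviates.

**Case 1: $|R|=1$.** Both players respect $R$, so $V_d\le\gamma+wV_{d-1}$.

**Case 2: $|R|=3$.** We split the probability of agreement according to the inputs on $R$.

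* If both inputs miss $R$, the contribution is at most $w^3V_{d-3}$.
* If some input meets $R$ but neither contains it, the contribution is $3\gamma(1-p)^2$.
* Suppose that Alice holds all of $R$, and condition on $X$. Consider agreement with a Bob who does not hold all of $R$. It has probability $\alpha(1-\alpha)$ if her output is in $R$, and at most $\alpha(1-\alpha)^3$ otherwise. With the symmetric case, the contribution is at most $2p^3\alpha(1-\alpha)$.
* If both inputs contain $R$, the contribution is at most $\gamma^3$.

Hence $V_d\le\tau+w^3V_{d-3}$.

We have $\gamma\le(1-w)U$ and $\tau\le(1-w^3)U$. In both cases, the second part of (5) gives $V_d\le(1-w^d)U$, contradicting the first. This proves the upper bound. The equality statement and formula (1) follow from Theorem 1. ∎

## 5 Exact sizes by random insertion and deletion

Now suppose the players are promised that $|X'|=|Y'|=m$ and $|X'\cap Y'|=\ell$. They share randomness, and each output must be uniform on its owner's set. Let $M(d,m,\ell)$ be the best agreement probability that they can guarantee on every such pair.

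This equals the best value of a deterministic strategy on a uniformly random such pair. One inequality follows by fixing the randomness. For the other, relabel the features by a shared random permutation. This makes the outputs uniform and gives every pair the same success probability.

> **Algorithm 3: resizeHash$(f,m,X)$.**
> 1. Insert or delete $\big||X|-m\big|$ uniformly random features to turn $X$ into a set $X'$ of size $m$.
> 2. Output $f(X')$ if it lies in $X$. Otherwise output any element of $X$.

**Theorem 4.** *Fix $p,\alpha$ as in Definition 1, with $\alpha<1$. If $d\to\infty$, $m/d\to p$ and $\ell/m\to\alpha$ through feasible sizes, then $M(d,m,\ell)\to V(p,\alpha)$.*

We need to know that no strategy can exploit the exact size of the intersection. For a strategy $(f,g)$ on $m$-sets, let $H(\ell)$ be its value on a uniform pair with intersection size $\ell$.

**Proposition 10.** *If $\ell'=\ell+o(d)$ is feasible, then $H(\ell')-H(\ell)\to0$, uniformly over all strategies.*

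*Proof.* Let $K_\ell$ be the self-adjoint operator that averages over the $m$-sets meeting a given $m$-set in $\ell$ elements. Then $H(\ell)=\sum_i\langle\mathbf 1_{f=i},K_\ell\mathbf 1_{g=i}\rangle$. For each player, the squared norms of the indicators sum to 1. By Cauchy–Schwarz, $|H(\ell')-H(\ell)|\le\|K_{\ell'}-K_\ell\|$.

The functions on $m$-sets are spanned by the products

$$\prod_{t=1}^j\big(\mathbf 1[u_t\in X']-\mathbf 1[v_t\in X']\big),\qquad0\le j\le\min\{m,d-m\},$$

where the $2j$ features $u_t,v_t$ are distinct [5]. By symmetry, each product is an eigenfunction of $K_\ell$. Its eigenvalue is the expectation of the product at $Y'$, given that $X'$ contains every $u_t$ and no $v_t$.

For fixed $j$, this eigenvalue tends to $(\alpha-q)^j$ for both operators. For $j\ge j_0$, its absolute value is at most the conditional probability that $Y'$ contains exactly one element of each of the first $j_0$ pairs. That probability tends to
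$$\big(\alpha(1-q)+(1-\alpha)q\big)^{j_0}\le\max\{\alpha,1-\alpha\}^{j_0}.$$
Since $j_0$ is arbitrary, $\|K_{\ell'}-K_\ell\|\to0$. ∎

**Proof of Theorem 4:** For fixed $r$, the law of a uniform pair $(X',Y')$ on the first $r$ features converges to that of Definition 1. Playing optimally on these features gives $\liminf M\ge V_r$. Hence $\liminf M\ge V(p,\alpha)$.

Conversely, let $(f,g)$ attain $M(d,m,\ell)$. Draw $(X,Y)$ as in Definition 1, and let both players run Algorithm 3 with independent randomness. The law of $(X',Y')$ is invariant under permutations, so it is uniform given $|X'\cap Y'|$. With probability $1-o(1)$, this intersection has size $\ell+o(d)$. Proposition 10 gives $\Pr[f(X')=g(Y')]\ge M-o(1)$.

Given $X'$ and $|X|$, the inserted features form a uniformly random subset of $X'$ of the appropriate size. Therefore
$$\Pr[f(X')\notin X]\le\mathbb E\big||X|-m\big|/m=o(1),$$
and likewise for Bob. It follows that $V(p,\alpha)\ge V_d\ge M-o(1)$. ∎

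## 6 Conclusion and open questions

For sparse sets of equal density, we have determined the optimal agreement probability at every correlation. In the limit, the answer is the same for random and for prescribed sizes. An optimal strategy inserts features one at a time when $\alpha\ge p/(3-2p)$, and three at a time otherwise. The following questions remain:

* How large can $p_0$ be? Remark 1 shows that $p_0<1/2$.
* Is $\alpha=p/(3-2p)$ the threshold for the optimality of minHash at every density? Theorem 1 gives one direction.
* What is the optimum when the two sets have different densities?

## References

[1] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing* 16(12):1–18, 2020. arXiv:1612.01041.

[2] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 21–29, 1997.

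[3] A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.* 60(3):630–659, 2000.

[4] N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23:191–193, 1951.

[5] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.* 23(1):P1.23, 2016.

[6] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. In *STOC*, 411–419, 2007.

[7] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49(5):616–639, 2002.

[8] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052, 2018.

[9] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

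[10] R. Pratap and R. Kulkarni. Minwise-independent permutations with insertion and deletion of features. arXiv:2308.11240, 2023.

[11] R. L. Rivest. Symmetric encryption via keyrings and ECC. Talk at ArcticCrypt, 2016.
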